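# Finite-Range Coulomb Gas Models: Level Density and the Crossover from Gumbel to Tracy–Widom Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite-range Coulomb gas, each of $N$ ordered levels repels only its $d$ nearest neighbors on either side. We determine the statistics of the extreme levels for every $\beta>0$ and polynomial confining potentials. For fixed $d$, the limit law depends only on $(\beta,d)$ and is never Tracy–Widom. If $d\to\infty$, however slowly, the extreme levels converge to the Airy$_\beta$ process. Here the polynomial is arbitrary when $d=o(N)$, and is assumed to have positive second derivative otherwise. The fixed-range laws interpolate between the Gumbel and Tracy–Widom laws. We also prove that the level density has a limit whenever $d/N$ does. For the harmonic potential and $0<\lim d/N<1$ it is not a semicircle, contrary to an earlier prediction.

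## 1. Introduction

The extreme eigenvalues of the classical random matrix ensembles obey the Tracy–Widom laws. These laws extend to Dyson's Coulomb gas at any inverse temperature $\beta>0$ [1], and hold for a wide class of confining potentials [2–4]. The extremes of independent levels in a polynomial potential obey the Gumbel law instead.

Finite-range Coulomb gas (FRCG) models lie between these two cases. Two levels interact only if their indices differ by at most $d$. Bogomolny, Gerland and Schmit analyzed the short-range models [5]. Pandey, Kumar and Puri developed the general case as a route from Poisson to classical statistics, and as a model of banded random matrices and kicked rotors [6–8]. Their results concern the level density and the bulk of the spectrum. The density was studied further by large-$N$ field theory and simulation [9,10]. Ref. [9] lists extreme value statistics, and the crossover to all-to-all interaction, as open problems.

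In this paper we solve the extreme value problem. Our main result is that Tracy–Widom statistics appear exactly when $d\to\infty$, provided that $d=o(N)$ or that the potential has positive second derivative. No growth rate is needed, although the roughly $d$ strongly interacting levels at the edge are attached to a much longer compressible chain. The methods of [2–4] do not apply directly, because the force on a level depends on its index. We use a loop equation whose coefficients are left random, and show afterwards that its relevant parameters are deterministic.

Sec. 2 states the results. The level density is treated in Sec. 3 for $d=o(N)$, and in Sec. 4 for $d$ proportional to $N$. Sec. 5 gives the edge statistics for fixed $d$. The case $d\to\infty$ occupies Secs. 6–8, which deal with the loop equation, the spacings, and the scale and position of the edge. Sec. 9 contains a summary and a comparison with earlier work.

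## 2. Finite-Range Coulomb Gas Models and Main Results

Fix $\beta>0$ and a polynomial $u$ of even degree $q\ge2$ with positive leading coefficient, normalized by $\int e^{-u}=1$. Let $0\le d=d(N)\le N-1$ and $\xi=\beta d+1$. The joint probability density (jpd) of the levels $x_1<\dots<x_N$ is
$$p(x)=Ce^{-\beta H},\qquad H=-{\sum_{j<k}}'\log(x_k-x_j)+\frac\xi\beta\sum_ju(x_j),\tag{1}$$
where the prime restricts the sum to $k-j\le d$. This is the linear ensemble of [7], with $V=\xi u/\beta$. Put $F(x)=\int_{-\infty}^xe^{-u}$. For $1\le d=o(N)$, put
$$c_N=F^{-1}(d/N),\qquad \ell=1/|u'(c_N)|.$$

Let $\Lambda_1<\Lambda_2<\cdots$ be the Airy$_\beta$ process, so that $-\Lambda_1$ has the Tracy–Widom law. We use two facts from [1, Theorems 1.1 and 1.3]. For the jpd proportional to $\prod_{j<k}|\lambda_j-\lambda_k|^\beta e^{-\beta\sum\lambda_j^2/4}$, the ordered levels satisfy $N^{1/6}(\lambda_j+2\sqrt N)\Rightarrow\Lambda_j$ jointly. Also,
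$$\mathbb P(\Lambda_1<-t)=\exp\big(-\tfrac23\beta t^{3/2}(1+o(1))\big).\tag{2}$$
For sequences of levels, $\Rightarrow$ means convergence of finite-dimensional distributions.

**Theorem 1 (level density).** *Let $d/N\to\gamma\in[0,1]$. Then $N^{-1}\sum\delta_{x_j}$ converges weakly, in probability, to a measure $\rho_\gamma$ that does not depend on $\beta$. We have $\rho_0=e^{-u}dx$. For $\gamma>0$, $\rho_\gamma$ is the unique compactly supported minimizer of*
$$I_\gamma(\rho)=\gamma\int_0^1u(X(t))\,dt-\iint_{0<t-s<\gamma}\log(X(t)-X(s))\,ds\,dt,\tag{3}$$
*where $X$ is the quantile function of $\rho$ on $(0,1)$. If $u$ is quadratic and $0<\gamma<1$, then $\rho_\gamma$ is not a semicircle law.*

**Theorem 2 (fixed range).** *Let $d$ be fixed. Then $(\log[NF(x_j)])_{j\ge1}\Rightarrow(Y_j^{(d)})_{j\ge1}$, where the law of the limit depends only on $\beta$ and $d$. For $d=0,1$,*
$$\mathbb E\,e^{isY_1^{(d)}}=\Gamma(1+is/\xi)^\xi .$$
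*For no $d$ does $Y_1^{(d)}$ have the law of $a+b\Lambda_1$ with $b>0$.*

**Theorem 3 (diverging range).** *Let $d\to\infty$, and assume either*

*(i) $d/N\to0$, or*

*(ii) $d/N\to\gamma>0$ and $u''>0$ on $\mathbb R$.*

*Then there are deterministic $a_N$ such that*
$$\Big(\frac{x_j-a_N}{b_N}\Big)_{j\ge1}\Rightarrow(\Lambda_j)_{j\ge1}.$$
*In case (i), $b_N=\ell(\sigma_*d)^{-2/3}$ and $a_N=c_N+(a_*+o(1))\ell$, where $\sigma_*>0$ and $a_*$ are absolute constants. In case (ii), $b_N=(\sigma_\gamma N)^{-2/3}$ and $a_N\to a_\gamma=\min\operatorname{supp}\rho_\gamma$. Here $\sigma_\gamma\in(0,\infty)$, and*
$$\rho_\gamma([a_\gamma,a_\gamma+t])\sim\frac{2\sigma_\gamma}{3\pi}t^{3/2},\qquad t\downarrow0 .$$

**Corollary.** *(a) Assume $d=o(N)$ or $u''>0$. Then $x_1$ can be centered and scaled to converge to $\Lambda_1$ if and only if $d\to\infty$.*

*(b) There are constants $a_d'$ such that $\big((\sigma_*d)^{2/3}(Y_j^{(d)}-a_d')\big)_j\Rightarrow(\Lambda_j)_j$ as $d\to\infty$.*

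We add some remarks on these statements.

1) The results for the highest levels follow by reflection.

2) The variable $-Y_1^{(0)}$ is Gumbel. For integer $\beta$, $-Y_1^{(1)}$ is the average of $\beta+1$ independent Gumbel variables. Part (b) of the Corollary completes the crossover.

3) Case (i) includes the double-well quartic potential of [7]. In case (ii) some hypothesis on $u$ is needed, since non-convex potentials can have critical edges at $d=N-1$.

4) Sec. 6 of [7] predicts a semicircle of reduced radius for $d=\gamma N$. That derivation treats two interacting levels as independent samples of the density, although their ranks are constrained. Theorem 1 corrects the prediction.

5) Refs. [6,8] match bandwidth $b$ with range $d=b^2/N$. Sodin proved that periodic band matrices with random signs or phases have an Airy edge only for $b\gg N^{5/6}$ [11]. Theorem 3 gives an Airy edge as soon as $b\gg N^{1/2}$, so the matching does not extend to the edge of those matrices.

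Below, $c,C$ are positive constants that may depend on $\beta$, $u$ and $\gamma$. We write $\mathcal N(I)$ for the number of levels in $I$.

## 3. Level Density: $d=o(N)$

Choose $R$ such that $xu'(x)>0$ and $u''(x)>0$ for $|x|\ge R$. Two partial integrations give
$$Fe^u=\frac1{|u'|}\Big(1-\frac{u''}{u'^2}+O(|x|^{-2q})\Big),\qquad x\to-\infty.\tag{4}$$
For $1\le d=o(N)$ it follows that $\ell\asymp(\log(N/d))^{-1+1/q}$ and that, locally uniformly in $y$,
$$\tfrac NdF(c_N+\ell y)\to e^y,\qquad \ell u'(c_N+\ell y)\to-1,\qquad \ell^2u''(c_N+\ell y)\to0.\tag{5}$$

### 3.1 Counting levels

**Lemma 1.** *For all $N$ and $d$, every interval $I$ and $0<\delta<1$, with $n=N\rho_0(I)$,*
$$\mathbb P(|\mathcal N(I)-n|>\delta n)\le2\exp(-\xi\delta^2n/4+Cd^2).$$

*Proof.* Let $|\theta|\le1$ and $Z=1+(e^\theta-1)\rho_0(I)$. Let $G$ be the piecewise linear bijection of $[0,1]$ with slope $e^\theta/Z$ on $F(I)$ and $1/Z$ elsewhere. Put $\Phi=F^{-1}\circ G\circ F$ and $h=\log\Phi'$. Then
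$$h+u-u\circ\Phi=\theta1_I-\log Z.\tag{6}$$

We claim that the supremum and total variation of $h$ are bounded uniformly in $I$ and $\theta$. Write $u=\omega(\tau)$, where $\tau=\log(F/(1-F))$. Then $\omega'=u'e^uF(1-F)$ has bounded variation. Indeed, Eq. (4) gives $(u'e^uF)'=O(|x|^{-q-1})$ at $-\infty$, and the other tail is similar.

In the variable $\tau$, the map $\Phi$ is $\tau\mapsto\tau+\Delta$, with
$$\Delta=\log\frac{G(v)}v-\log\frac{1-G(v)}{1-v},\qquad v=F(x).$$
Each logarithm lies in $[-1,1]$ and is monotone on each of at most three intervals. So $u\circ\Phi-u=\omega(\tau+\Delta)-\omega(\tau)$ is bounded, and its variation is at most
$$2\|\Delta\|_\infty\mathrm{TV}(\omega')+\|\omega'\|_\infty\mathrm{TV}(\Delta)\le C.$$
The claim follows from Eq. (6).

Each spacing lies between at most $d^2$ interacting pairs, and all but $d$ levels have $d$ partners on their right. Therefore
$${\sum_{j<k}}'\log\frac{\Phi(x_k)-\Phi(x_j)}{x_k-x_j}=d\sum_jh(x_j)+O(d^2).$$
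Substituting $x_j\mapsto\Phi(x_j)$ in $\int p=1$ and using Eq. (6), we obtain
$$\mathbb E\,e^{\xi\theta\mathcal N(I)}=Z^{\xi N}e^{O(d^2)}\le\exp\big(\xi n(e^\theta-1)+Cd^2\big).$$
Now apply Markov's inequality with $\theta=\pm\delta/2$. ∎

Since $\xi N\gg1+d^2$ when $d=o(N)$, this proves Theorem 1 for $\gamma=0$.

### 3.2 Location of the lowest levels

By a *gas with slopes $f_j$ on $(a,b)$* we mean a jpd proportional to
$$\prod(x_k-x_j)^\beta\prod_je^{-\beta W_j(x_j)},\qquad a<x_1<\dots<x_n<b,$$
where $W_j'=f_j$ and the first product runs over a given set of pairs.

**Lemma 2.** *Consider two gases with the same pairs, with slopes $f_j$ on $(a,b)$ and $\tilde f_j$ on $(\tilde a,\tilde b)$. Suppose $a\le\tilde a$, $b\le\tilde b$, and $f_j\ge\tilde f_j$ on the common interval. Then the first gas is stochastically smaller than the second.*

*Proof.* By the Holley–Preston inequality [12], it suffices that the densities satisfy $p(x\wedge y)\tilde p(x\vee y)\ge p(x)\tilde p(y)$. This holds for each one-body factor by assumption. It holds for each pair factor and ordering constraint because these are log-concave functions of a difference. ∎

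Given $x_{d+1},\dots,x_N$, the first $d$ levels form a gas on $(-\infty,x_{d+1})$ in which all pairs interact. Its slopes are
$$f_j(x)=\frac\xi\beta u'(x)+\sum_{k=d+1}^{\min(j+d,N)}\frac1{x_k-x}.\tag{7}$$

**Lemma 3.** *Let $d\ge1$, $K\ge32$, $a\le-R$ and $l=1/|u'(a)|$. Then*
$$\mathbb P\big(\mathcal N(-\infty,a)\le Kd,\ x_1<a-5Kl\big)\le Ce^{-K\xi/16}.$$

*Proof.* Contract $(-\infty,a)$ towards $a$ by a factor 2. Each contracted level costs at most $2^{-\beta d}$ in pair factors and $2^{-1}$ in the Jacobian, while its potential decreases by at least $(a-x_j)/(2l)$. Hence
$$\mathbb E\Big[2^{-\xi\mathcal N(-\infty,a)}\exp\Big(\frac\xi{2l}\sum_j(a-x_j)_+\Big)\Big]\le1.$$
It follows that $\mathbb P(\mathcal N(-\infty,a)\le Kd,\ x_{d+1}<a-4Kl)\le e^{-\xi Kd}$.

Next condition on $x_{d+1},\dots,x_N$, and put $b=\min(a,x_{d+1})$. For $x<b$ we have $f_j(x)\le-\xi/(\beta l)+d/(b-x)$. By Lemma 2, $b-x_1$ is stochastically smaller than $\max s_j$ in the Laguerre ensemble
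$$\prod_{j<k\le d}|s_j-s_k|^\beta\prod_j s_j^{\beta d}e^{-\xi s_j/l}.$$
By [13], the numbers $2\xi s_j/l$ are the squared singular values of a $d\times d$ bidiagonal matrix with independent $\chi$ entries. Each entry has at most $3\xi$ degrees of freedom, and the norm is at most twice the largest entry. Thus
$$\mathbb P(\max s_j>Kl)\le2d\,2^{3\xi/2}e^{-K\xi/8}\le Ce^{-K\xi/16}.\qquad∎$$

**Lemma 4.** *Let $1\le d=o(N)$ and $M=\lfloor(N/d)^{1/3}\rfloor$. For each $\epsilon>0$ there is $C$ such that, for large $N$ and with probability at least $1-\epsilon$,*
$$|x_1-c_N|\le C\ell,\qquad x_{Md}\le-R,\qquad x_{j+d}-x_j\le C\ell(1+j/d)^{-3/4}\quad(j\le Md).$$
*Moreover, $\max_j(x_{j+d}-x_j)\to0$ in probability.*

*Proof.* For a large constant $K$, let
$$J_m=\{x:(m-1)^{4/3}<NF(x)/(Kd)\le m^{4/3}\},$$
for all $m\ge1$ such that $F\le3/4$ on $J_m$. Then $N\rho_0(J_m)\ge Kdm^{1/3}$. By Lemma 1, with probability at least $1-\epsilon/2$, every $\mathcal N(J_m)$ is within a factor 2 of $N\rho_0(J_m)$.

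On this event, $x_j\in J_m$ implies $m\asymp(1+j/d)^{3/4}$ and $x_{j+d}\in J_m\cup J_{m+1}$. By Eq. (4), $v(F^{-1})'(v)$ is at most $C$ for $v\le3/4$, and at most $C\ell$ for $v\le(d/N)^{1/2}$. For $m\ge2$ this gives $|J_m|\le C/m$ in the first range and $|J_m|\le C\ell/m$ in the second. The levels with $j\le(M+1)d$ lie in the second range.

Finally, Lemma 3 with $a=c_N$ shows that $J_1\cap[x_1,\infty)$ has length at most $C\ell$, except with probability $\epsilon/2$. This proves the displayed bounds. The last statement follows from the same length bounds and their mirror images. ∎

## 4. Level Density: $d$ Proportional to $N$

Let $\gamma>0$. By Lemma 3 with $a=-R$, and its mirror image, all levels lie in a fixed interval $[-C,C]$ with probability tending to one.

Let $I_*$ be the infimum of (3) over bounded nondecreasing $X$. Given such an $X$, consider the box
$$|x_j-X(j/N)-\epsilon j/N|\le\epsilon/(4N).$$
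Its volume is $e^{-O(N\log N)}$, and on it $x_k-x_j\ge\epsilon(k-j)/(2N)$. By dominated convergence, $H/N^2$ converges on the box to the value of (3) at $X+\epsilon t$. Letting $\epsilon\to0$, we obtain
$$\int e^{-\beta H}\ge e^{-\beta N^2(I_*+o(1))}.$$
Consequently $H/N^2\le I_*+o(1)$ with probability tending to one. By Helly's theorem and Fatou's lemma, any bounded sequence of configurations with this property has a subsequence whose profiles $x_{\lceil Nt\rceil}$ converge to a minimizer.

Uniqueness follows from a convexity that is not visible in Eq. (3). For bounded $a<b$ and $D\to\infty$,
$$-\log(b-a)=\int_{-D}^a\!\int_b^D\frac{dy\,dx}{(y-x)^2}-\log\frac D2+O(1/D).$$
An interval of mass $m$ contains interacting pairs of total mass $\Psi(m)=\int_0^\gamma(m-h)_+dh$. Therefore
$$I_\gamma(\rho)=\gamma\int u\,d\rho+\lim_{D\to\infty}\Big[\iint_{-D<x<y<D}\frac{\Psi(\rho(x,y))}{(y-x)^2}\,dx\,dy-\Psi(1)\log\frac D2\Big].\tag{8}$$
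The function $\Psi$ is convex, and strictly convex on $[0,\gamma]$. Minimizers have no atoms, so short intervals have mass less than $\gamma$. Two minimizers must therefore agree on almost all short intervals, and hence coincide.

Now let $u$ be quadratic and $0<\gamma<1$. Suppose the minimizer $X$ were the quantile function of a semicircle. It is smooth on $(0,1)$, with $X'>0$, so it satisfies the Euler–Lagrange equation
$$\gamma u'(X(t))=\mathrm{p.v.}\!\int_{|s-t|<\gamma}\frac{ds}{X(t)-X(s)}.$$
For a semicircle, the integral over all of $(0,1)$ is an affine function of $X(t)$. Hence the integral over $|s-t|>\gamma$ is smooth in $t$. As $t\downarrow\gamma$, its part $s>t+\gamma$ is smooth or absent, whereas
$$\frac{d^2}{dt^2}\int_0^{t-\gamma}\frac{ds}{X(t)-X(s)}=\frac{X'(t-\gamma)}{(X(t)-X(t-\gamma))^2}+O(1)\to\infty .$$
This contradiction completes the proof of Theorem 1. ∎

## 5. Edge Fluctuations for Fixed $d$

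We compare the edge with a reference gas that involves neither $u$ nor $N$. Let $\nu_n$ be the law of $y_1<\dots<y_n<0$ with jpd proportional to
$$\prod_{j=1}^n\Big[e^{\xi y_j}\prod_{k=j+1}^{j+d}(y_k-y_j)^\beta\Big],\qquad y_k=0\ \text{ for }k>n.\tag{9}$$
The proof of Lemma 3 applies to $\nu_{md}$ with $a=0$, $l=1$ and $K\ge m$. So, for fixed $m$, $y_1$ is tight uniformly in $d$. If $d\to\infty$, it is bounded with probability tending to one.

**Lemma 5.** *Let $1\le d=o(N)$ and $\hat x_j=(x_j-c_N)/\ell$. Fix $m_0$. Let $\varphi=\varphi_N$ be increasing functions of the first $m_0d$ coordinates, uniformly bounded and uniformly Lipschitz for the maximum norm. Then*
$$\lim_{m\to\infty}\limsup_{N\to\infty}\Big|\mathbb E\varphi(\hat x)-\int\varphi(y+\log m)\,d\nu_{md}(y)\Big|=0.$$

*Proof.* Fix $\delta>0$ and put $n=md$. By Lemma 1 and Eq. (5), for large $m$ and $N$, the levels $\hat x_{n+1},\dots,\hat x_{n+d}$ lie within $\delta$ of $\log m$, except with probability $C\exp(-c_\delta\xi dm+Cd^2)$. This is small for large $m$, uniformly in $d$.

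Condition on all levels above the $n$th, on this event. By Eq. (5) and convexity, there are $\epsilon_N\to0$ and $T_N\to\infty$ such that
$$\ell u'(c_N+\ell y)\le-1+\epsilon_N\quad(y\le\log m+\delta),$$
$$\ell u'(c_N+\ell y)\ge-1-\epsilon_N\quad(-T_N\le y\le\log m+\delta).$$
Let $y\sim\nu_n$. By Lemma 2, $(\hat x_j)_{j\le n}$ is stochastically larger than $\log m-\delta+y/(1-\epsilon_N)$. It is stochastically smaller than $\log m+\delta+y/(1+\epsilon_N)$ conditioned to lie above $-T_N$. Since $y_1$ is tight, we may let $N\to\infty$, then $m\to\infty$, then $\delta\to0$. ∎

*Proof of Theorem 2.* The case $d=0$ is the Poisson limit for uniform order statistics. Let $d\ge1$ be fixed. In Lemma 5, one expectation does not depend on $m$, and the other does not depend on $N$ or $u$. So both converge, to the same limit. The $\hat x_j$ are tight by Lemma 4, and bounded increasing Lipschitz functions determine a law. By Eq. (5), the theorem holds with $Y^{(d)}$ equal to the limit in law of $y+\log n$ under $\nu_n$, as $n=md\to\infty$.

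For $d=1$, the spacings $y_{j+1}-y_j$ under $\nu_n$ are independent gamma variables with shape $\xi$ and rate $\xi j$. Hence
$$\mathbb Ee^{isY_1^{(1)}}=\lim_{n\to\infty}n^{is}\prod_{j\le n}\Big(1+\frac{is}{\xi j}\Big)^{-\xi}=\Gamma(1+is/\xi)^\xi .$$

For any $d$, given $y_2,\dots,y_n$, the density of $s=y_2-y_1$ is $e^{-\xi s}$ times a nondecreasing function. Therefore
$$\mathbb P(Y_1^{(d)}\le a-t)\ge\mathbb P(Y_2^{(d)}<a)\,e^{-\xi t}.$$
This is incompatible with Eq. (2). ∎

We also need a consequence of Lemma 5 for large $d$. From now on we assume the hypotheses of Theorem 3, and in case (ii) we set $c_N=0$ and $\ell=1$. In both cases there is a deterministic probability measure $\mu$ such that
$$\frac1d\sum_{j\le d}\delta_{\hat x_j}\to\mu\quad\text{in probability.}\tag{10}$$
In case (ii) this follows from Sec. 4, and $\gamma\mu$ is the lowest part of $\rho_\gamma$ with mass $\gamma$.

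In case (i), apply the first argument of Sec. 4 to $\nu_{md}$, with $m$ fixed and $d\to\infty$. The functional is now
$$-\int_0^mY(t)\,dt-\int_0^m\!\!\int_s^{s+1}\log(Y(t)-Y(s))\,dt\,ds,\qquad Y=0\text{ on }(m,m+1).$$
It is strictly convex in $Y$, so the profile $y_{\lceil td\rceil}$ converges to its unique minimizer. Apply Lemma 5 to increasing functions of $d^{-1}\sum_{j\le d}\phi(\hat x_j)$, with $\phi$ bounded, increasing and Lipschitz. Together with the tightness in Lemma 4, this gives Eq. (10), with $\mu$ independent of $u$ and $\beta$.

## 6. Loop Equation for Large $d$

Put $L=x_{d+1}-x_1$ and $t_j=(x_j-x_1)/L$. Let $\mathcal A$ be the event that $0\le u''\le A/L^2$ on $[x_1-L,x_{d+1}]$. For a suitable constant $A$ we have $\mathbb P(\mathcal A)\to1$. This follows from Lemma 4 and Eq. (5) in case (i), and from the boundedness of the levels in case (ii).

On $\mathcal A$, for $x_1-L\le x<x_{d+1}$, the slopes (7) satisfy
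$$0\le f_j'(x)\le\frac{Cd}{(x_{d+1}-x)^2},\qquad0\le f_j(x)-f_1(x)\le\frac j{x_{d+1}-x}.\tag{11}$$
Define $g=Lf_1(x_1)$ and $G_j=Lf_j(x_j)-g$. Then Eq. (11) gives
$$0\le(1-t_j)G_j\le C(dt_j+j).\tag{12}$$

Let $|z|\le1/2$, and let $\eta>0$ be the distance from $z$ to $[0,\infty)$. With all sums over $j\le d$, define
$$S(z)=g+\sum\frac1{t_j-z},\qquad Q(z)=\sum\frac1{|t_j-z|^2},\qquad\psi_z(t)=\frac1{t-z}-\frac1{1-z},$$
$$U(z)=g^2+\frac{2dg}{1-z}-2\sum G_j\psi_z(t_j).$$

**Lemma 6.** *Uniformly in $z$ and $s\ge0$,*
$$\mathbb P\big(\mathcal A,\ |S(z)^2-U(z)|>s\,(Q(z)+\eta^{-2})\big)\le Ce^{-cs}.$$

*Proof.* The derivative of $H$ along $x_j\mapsto x_j+\epsilon L\psi(t_j)$, $j\le d$, is
$$D(\psi)=-\sum_{j<k\le d}\frac{\psi(t_k)-\psi(t_j)}{t_k-t_j}+\sum(g+G_j)\psi(t_j).$$
A direct computation gives $2D(\psi_z)=S^2-U-\sum(t_j-z)^{-2}$. Put $\tilde Q=Q+\eta^{-2}$. It suffices to bound $\mathbb P(\mathcal A,\ D(\psi)<-s\tilde Q)$ when $\psi$ is one of $\pm\operatorname{Re}\psi_z$, $\pm\operatorname{Im}\psi_z$.

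Let $E_i$ be the part of this event on which $2^i\le\tilde Q<2^{i+1}$. On $E_i$, apply the above map with $\epsilon=c_02^{-i}$, where $c_0$ is a small absolute constant. Since $\psi(1)=0$ and $\epsilon\le2c_0\eta^2$, on $[0,1]$ we have
$$\epsilon|\psi'|\le2c_0,\qquad\epsilon|\psi(t)|\le2c_0(1-t),\qquad\epsilon|\psi|\le4c_0\eta .$$
The map preserves the order of all levels. It is injective, because it multiplies $L$ by the constant $1-\epsilon\psi(0)$ and, for given $L$, is increasing in each other coordinate. Its Jacobian is
$$(1-\epsilon\psi(0))\prod_{j\ge2}(1+\epsilon\psi'(t_j))\ge c,$$
since $\epsilon\sum|\psi'(t_j)|\le\epsilon Q\le2c_0$. Each $t_j$ changes by $O(c_0\eta)$, so $\tilde Q$ changes by at most a factor 2.

By Taylor's formula and Eq. (11), the change in $H$ is at most
$$\epsilon D(\psi)+C\epsilon^2\Big(Q^2+d\sum\frac{\psi(t_j)^2}{(1-t_j)^2}\Big)\le-c_0s+C .$$
Here we used $|\psi(t)|\le2(1-t)/|t-z|$ and $d\le9Q/4$. Therefore
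$$\mathbb P(E_i)\le Ce^{-\beta c_0s}\,\mathbb P(2^{i-1}\le\tilde Q<2^{i+2}).$$
Summing over $i$ proves the lemma. ∎

The function $U$ is random, and it depends on the same levels as $S$. Nevertheless, the equation $S^2\approx U$ forces a square-root edge. Put $r_0=d^{-2/3}$.

**Lemma 7.** *For each $\epsilon>0$ there is $C$ such that, for large $N$, the following hold with probability at least $1-\epsilon$.*

*(a) $d/C\le-g\le Cd$ and $|S(-r_0)|\le Cd^{2/3}$.*

*(b) $(j/d)^{2/3}/C\le t_j+r_0\le C(j/d)^{2/3}$ for $j\le d$.*

*(c) Define $\kappa,\alpha$ by $U'(-r_0)=-d^2\kappa^2$ and $U(-r_0)=d^{4/3}\kappa^2(\alpha+1)$. Then $1/C\le\kappa\le C$ and $|\alpha|\le C$. Further,*
$$U(-r)=d^2\kappa^2r+O(d^2r^{3/2}+d^{4/3}),\qquad d^{-4/3}U(r_0\zeta)=\kappa^2(\alpha-\zeta)+O(d^{-1/3}),$$
*for $r_0\le r\le1/2$, and locally uniformly for $\zeta\notin[0,\infty)$.*

*Proof.* Since $t_1=0$, we have $Q(-r)\ge r^{-2}$. By Lemma 6 and a union bound, we may assume that $\mathcal A$ holds and that
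$$|S(-r)^2-U(-r)|\le C(i+1)Q(-r)\quad\text{for all }r=2^ir_0\le1/2.\tag{13}$$
The rest of the proof is deterministic. Put
$$B(z)=-U'(z)=-\frac{2dg}{(1-z)^2}+2\sum G_j\Big[\frac1{(t_j-z)^2}-\frac1{(1-z)^2}\Big].\tag{14}$$
Let $\Sigma=\sum(t_j+r_0)^{-1}\ge d/2$ and $\bar B=\sup_{r_0\le r\le1/2}|B(-r)|$.

At $z=-r$, the bracket in Eq. (14) lies between $0$ and $2(1-t_j)/(t_j+r)^2$. As the $t_j$ increase, $j/(t_j+r)\le\Sigma$. So Eq. (12) gives
$$\bar B\le2d|g|+C(d\Sigma+\Sigma^2)\le2d|g|+C\Sigma^2.\tag{15}$$

Fix $r=2^ir_0\le1/8$, and write $S_k=S(-2^kr)$ and $Q=Q(-r)$. For $k=0,1$ we have $S_k-S_{k+1}\asymp rQ$. By Eq. (13),
$$S_{k+1}^2-S_k^2=\int_{2^kr}^{2^{k+1}r}B(-s)\,ds+O((i+1)Q).\tag{16}$$
Division by $S_k-S_{k+1}$ bounds both $|S_0+S_1|$ and $|S_1+S_2|$ by $C(\bar B/Q+(i+1)/r)$. Their difference $S_0-S_2$ is comparable to $rQ$. Hence
$$|S(-r)|+rQ(-r)\le C\Big(\frac{\bar B}{Q(-r)}+\frac{i+1}r\Big).\tag{17}$$

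Take $i=0$. We have $Q(-r_0)\ge d^{4/3}$, and $Q(-r_0)\ge\Sigma^2/d$ by Cauchy–Schwarz. Since $S(-r_0)=g+\Sigma$, Eqs. (15) and (17) give
$$|g|\le\Sigma+C(d^{-1/3}|g|+d).$$
Thus $|g|\le C\Sigma$ and $\bar B\le C\Sigma^2$. Eq. (17) now gives
$$Q(-r)\le C\big(\Sigma r^{-1/2}+(i+1)r^{-2}\big).$$
Integrating from $r_0$ to a small constant $r_1$, we find
$$\Sigma\le d/r_1+C\sqrt{r_1}\,\Sigma+Cd^{2/3}.$$
Choosing $C\sqrt{r_1}\le1/2$ yields $\Sigma\le Cd$, and so $\bar B\le Cd^2$. Eq. (17) then gives $|S(-r_0)|\le Cd^{2/3}$, and (a) follows. Since $G_j\ge0$, Eq. (14) also gives $B(-r)\ge cd^2$.

Because $i+1\le Cdr^{3/2}$, we have shown that
$$Q(-r)\le Cd/\sqrt r\qquad(r_0\le r\le2).\tag{18}$$
Non-dyadic values follow by monotonicity, and large values from $Q(-r)\le d/r^2$. With $r=t_j+r_0$ we have $Q(-r)\ge j/(4r^2)$. This is the lower bound in (b).

Integrating Eq. (18) gives $|S(-r)|\le Cd\sqrt r$. Eq. (16) then implies $cd^2r\le Cdr^{3/2}Q(-r)$, that is, $Q(-r)\ge cd/\sqrt r$ for $r_0\le r\le1/8$. On the other hand, the lower bound in (b) gives
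$$Q(-r)\le\frac j{r^2}+\sum_{k>j}\min\{t_j^{-2},C(d/k)^{4/3}\}\le\frac j{r^2}+\frac{Cd}{\sqrt{t_j}}.$$
Take $r=\delta t_j$ with a small constant $\delta$. If $r\ge r_0$, we obtain $j\ge cdt_j^{3/2}$. If $r<r_0$, the upper bound in (b) is immediate. This proves (b).

Finally, Eq. (12) and (b) give $(1-t_j)G_j\le Cd(t_j+r_0)$. Differentiating Eq. (14),
$$|B'(z)|\le Cd^2+Cd\sum\frac{t_j+r_0}{|t_j-z|^3}.$$
By Eq. (18), this is $O(d^2/\sqrt r)$ at $z=-r$, and $O(d^2/\sqrt{r_0})$ at $z=r_0\zeta$. Also $|U(-r_0)|\le Cd^{4/3}$, by (a) and Eqs. (13) and (18). Two integrations give (c). ∎

Since $g=1+\xi Lu'(x_1)/\beta$, part (a) shows that $L|u'(x_1)|\asymp1$. Hence both $L/\ell$ and $\ell/L$ are tight.

## 7. Universality of the Edge Spacings

Put $y_j=t_j/r_0$. By Lemma 7, every subsequence has a further subsequence along which $(y_j)$, $\kappa$, $\alpha$, $L/\ell$ and $r_0S(-r_0)$ converge jointly in law. We include in this list the smallest constant for which the bounds of that lemma hold. By Skorokhod's theorem we may take the convergence to be almost sure. We keep the same letters for the limits.

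**Lemma 8.** *Let $\lambda_j=\kappa^{2/3}(y_j-\alpha)$ and $e_j=(3\pi j/2)^{2/3}$. Then $\lambda_j-e_j\to0$ almost surely, and the law of $(\lambda_j)$ depends only on $\beta$.*

*Proof. Step 1: the counting function.* By Lemma 7(b) and dominated convergence, $r_0S(r_0\zeta)$ converges to
$$\hat S(\zeta)=\hat S(-1)+\sum_j\Big(\frac1{y_j-\zeta}-\frac1{y_j+1}\Big).$$
Let $m(\zeta)=-\kappa\sqrt{\alpha-\zeta}$. Both functions have positive imaginary part in the upper half-plane. Define $\Xi(\zeta)$ there by
$$|\hat S^2-m^2|=\Xi(\zeta)\Big(\frac{\operatorname{Im}\hat S}{\operatorname{Im}\zeta}+\frac1{(\operatorname{Im}\zeta)^2}\Big).$$
Lemmas 6 and 7(c) give $\mathbb P(\Xi(\zeta)>s)\le Ce^{-cs}$, uniformly in $\zeta$.

Fix $\eta\in(0,1)$. On the quadrant $\operatorname{Re}\zeta\ge0$, $\operatorname{Im}\zeta\ge\eta$, the function $\operatorname{Im}m$ has a positive random lower bound. Since $|\hat S+m|\ge\operatorname{Im}\hat S+\operatorname{Im}m$, we obtain on this quadrant
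$$|\hat S-m|\le C'\,\Xi(\zeta)/\operatorname{Im}\zeta,\tag{19}$$
with a finite random $C'$.

For large $x\in\eta\mathbb N$, join $1+i$, $x+ix$ and $x+i\eta$ by two segments. The integral of $\Xi\,|d\zeta|/\operatorname{Im}\zeta$ along this path has $L^4$ norm $O(\log x)$. By the Borel–Cantelli lemma, this integral, $\Xi(x+ix)$ and $\Xi(x+i\eta)$ are all $O(x^{1/3})$ almost surely.

We now use Pleijel's inequality [14], in the form
$$\Big|\#\{j:y_j\le x\}-\frac1\pi\operatorname{Im}\int_{-1}^{x+i\eta}\hat S\,d\zeta+\frac\eta\pi\operatorname{Re}\hat S(x+i\eta)\Big|\le C\eta\operatorname{Im}\hat S(x+i\eta).$$
It follows term by term from
$$\Big|\pi1_{\theta\le0}-\operatorname{arccot}\theta+\frac\theta{1+\theta^2}\Big|\le\frac C{1+\theta^2},\qquad\theta=\frac{y_j-x}\eta .$$
Replacing $\hat S$ by $m$ with the help of Eq. (19), we obtain
$$\#\{j:y_j\le x\}=\frac{2\kappa}{3\pi}(x-\alpha)^{3/2}+O(\eta\kappa\sqrt x)+o(\sqrt x),$$
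with an absolute constant in the first error term. Monotonicity extends this to all large $x$. Letting $\eta\to0$ along a sequence gives $\lambda_j-e_j\to0$.

*Step 2: the force from distant levels.* Put $\mathcal S(w)=\kappa^{-2/3}\hat S(\alpha+\kappa^{-2/3}w)$. By Step 1,
$$\mathcal S(w)=h+\sum_k\Big(\frac1{\lambda_k-w}-\frac1{e_k}\Big)\tag{20}$$
for some constant $h$, possibly random. By Eq. (19) at $x+ix$, we have $\mathcal S(w)+\sqrt{-w}\to0$ along a sequence $w\to\infty$ with $\arg w\to\pi/4$.

Along this sequence, replacing $\lambda_k$ by $e_k$ changes Eq. (20) by $o(1)$, by dominated convergence. Moreover,
$$\int_0^\infty\Big(\frac1{x-w}-\frac1x\Big)\frac{\sqrt x}\pi\,dx=-\sqrt{-w}.$$
Comparing the sum with this integral, $\sum_k[(e_k-w)^{-1}-e_k^{-1}]+\sqrt{-w}$ tends to an absolute constant. Therefore $h$ is an absolute constant.

*Step 3: conditional laws.* Fix $K$ and return to finite $N$. Let $L'=x_{d+1}-x_{K+1}$, so that $L'/L\to1$, and let $v_j=(x_j-x_{K+1})/(r_0L')$.

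Given the levels above the $K$th, $v_1,\dots,v_K$ form a gas on $(-\infty,0)$ in which all pairs interact. By Eq. (11), on each interval $[-T,0)$ all its slopes equal, up to $o(1)$,
$$\chi+\sum_{K<k\le d}\Big(\frac1{v_k-v}-\frac1{v_k+1}\Big),\qquad\chi=r_0L'f_1(x_{K+1})+\sum_{K<k\le d}\frac1{v_k+1}.$$
Both $\chi$ and $(v_k)_{k>K}$ are measurable with respect to the conditioning. The displayed slope converges to $\hat S(\zeta)-\sum_{k\le K}(y_k-\zeta)^{-1}$ at $\zeta=y_{K+1}+v$. The corresponding Boltzmann weights converge uniformly on $[-T,0]$.

Hence the conditional laws restricted to $\{v_1>-T\}$ converge. We test against bounded continuous functions of $\chi$ and $(v_k)_{k>K}$, and then let $T\to\infty$. This shows that the limit has the conditional law given by the limiting slope.

By Step 1, $\kappa$ and $\alpha-y_{K+1}$ are functions of $(y_k-y_{K+1})_{k>K}$. We may therefore pass to the variables $\lambda_j$. Given $(\lambda_k)_{k>K}$, the first $K$ points form the gas $\mathcal G_K[\lambda]$ on $(-\infty,\lambda_{K+1})$, with all pairs interacting and with slope
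$$h-\sum_{k\le K}\frac1{e_k}+\sum_{k>K}\Big(\frac1{\lambda_k-w}-\frac1{e_k}\Big).$$

*Step 4: uniqueness.* Let $\delta_K=\sup_{k>K}|\lambda_k-e_k|$. By Lemma 2, $\mathcal G_K[\lambda]$ lies stochastically between $\mathcal G_K[e-\delta_K]$ and $\mathcal G_K[e+\delta_K]$. These are the translates of $\mathcal G_K[e]$ by $\mp\delta_K$, and $\delta_K\to0$. So, for every bounded increasing Lipschitz function $\varphi$ of finitely many coordinates,
$$\mathbb E\varphi(\lambda)=\lim_{K\to\infty}\int\varphi\,d\mathcal G_K[e].$$
The right side depends only on $\beta$. ∎

## 8. Scale and Position of the Edge

Lemma 8 determines the edge up to a random dilation and a random translation. We now show that both are deterministic.

### 8.1 Scale

Let $a=\min\operatorname{supp}\mu$. Eq. (10) and Lemma 7(b) give $\hat x_1\to a$. Continue along the subsequence of Sec. 7, and let $\bar L=\lim L/\ell$.

For fixed $r$, Lemmas 6 and 7(c) give $S(-r)^2/d^2=\kappa^2r+O(r^{3/2})+o(1)$ in probability. Also $S(-r)\le S(-r_0)=o(d)$, which fixes the sign of the square root. Therefore
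$$\frac1d\sum_{j\le d}\frac{r-r_0}{(t_j+r_0)(t_j+r)}=\frac{S(-r_0)-S(-r)}d=\kappa\sqrt r+O(r)+o(1).$$
Lemma 7(b) supplies uniform integrability on the left. Passing to the limit for rational $r$ and using continuity, we find
$$\int\frac{d\mu(x)}{(x-a)(x-a+r)}\sim\frac\sigma{\sqrt r}\quad(r\downarrow0),\qquad\sigma=\kappa\bar L^{-3/2}\in(0,\infty).$$
Thus $\sigma$ is a constant determined by $\mu$. Karamata's Tauberian theorem for Stieltjes transforms [15] gives $\mu([a,a+t])\sim2\sigma t^{3/2}/(3\pi)$.

Put $b_N=\ell(\sigma d)^{-2/3}$. Since $x_j-x_1=Lr_0y_j$, we conclude that
$$(x_j-x_1)/b_N\Rightarrow\lambda_j-\lambda_1.\tag{21}$$
This is the scale stated in Theorem 3, with $\sigma_*=\sigma$ in case (i) and $\sigma_\gamma=\gamma\sigma$ in case (ii).

### 8.2 Position

Let $\bar x_K=K^{-1}\sum_{j\le K}x_j$, and let $\bar x_K'$ be an independent copy.

**Lemma 9.** *For each $\epsilon>0$ there is $C$ such that, for every fixed $K$ and large $N$,*
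$$\mathbb P\big(|\bar x_K-\bar x_K'|>CK^{-1/3}b_N\big)\le\epsilon.$$

*Proof.* We first make the Hamiltonian convex. In case (ii) it is already convex, and we put $\tilde x=x$.

In case (i), enlarge $R$ and choose a smooth $\tilde u$ such that $\tilde u''\ge c$, $\tilde u=u$ outside $[-R,R]$, and $\int e^{-\tilde u}=1$. Such a function exists for large $R$. Indeed, the integral is below 1 for convex interpolations near the chord, and above 1 for those near the two tangents.

Let $T$ be the increasing map that carries $e^{-\tilde u}dx$ to $e^{-u}dx$. It is smooth, it is the identity outside $[-R,R]$, and $\tilde u=u\circ T-\log T'$. Put $x_j=T(\tilde x_j)$. When the first and last $d$ levels lie outside $[-R,R]$, the Hamiltonian of $\tilde x$, including the Jacobian, is
$$\tilde H={\sum_{j<k}}'\big[-\log(\tilde x_k-\tilde x_j)+\Theta(\tilde x_j,\tilde x_k)\big]+\frac\xi\beta\sum_j\tilde u(\tilde x_j),$$
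where
$$\Theta(s,t)=\tfrac12\log T'(s)+\tfrac12\log T'(t)-\log\frac{T(t)-T(s)}{t-s}.$$
The function $\Theta$ is smooth and symmetric, and vanishes on the diagonal. So it equals $(s-t)^2$ times a function with bounded derivatives on $|s-t|\le1$. For $|s-t|\le\delta\le1$, its Hessian in the direction $(v,v')$ has absolute value at most
$$C\delta^2\Big[\frac{(v-v')^2}{(s-t)^2}+v^2+v'^2\Big].$$

Let $\Omega$ be the set of ordered $\tilde x$ such that
$$\tilde x_j-\tilde x_1\le C\ell(j/d)^{2/3}\qquad(j\le d).$$
In case (i) we also require, for a small fixed $\delta$,
$$\tilde x_{Md}\le-R,\qquad\tilde x_{N-d}\ge R,\qquad\max_j(\tilde x_{j+d}-\tilde x_j)\le\delta,$$
$$\tilde x_{j+d}-\tilde x_j\le C\ell(1+j/d)^{-3/4}\qquad(j\le(M-1)d).$$
The set $\Omega$ is convex. By Lemmas 4 and 7(b), it has probability at least $1-\epsilon/3$ for suitable $C$. On $\Omega$ we have $\tilde x_j=x_j$ for $j\le d$, and the Hessian is at least $c\mathcal Q$, where
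$$\mathcal Q(v)={\sum_{j<k}}'\frac{(v_k-v_j)^2}{(\tilde x_k-\tilde x_j)^2}+d\sum_jv_j^2 .$$
The Brascamp–Lieb inequality [16] bounds the variance of a linear function by the mean of the inverse Hessian form. Thus
$$\operatorname{Var}(\bar x_K\mid\Omega)\le C\sup_{\tilde x\in\Omega}\sup_v\frac{\bar v_K^2}{\mathcal Q(v)}.\tag{22}$$

Suppose all levels with indices in $P\cup P'$ interact and span a length at most $D$. By Cauchy–Schwarz, the averages of $v$ over $P$ and $P'$ differ by at most
$$CD\big(\mathcal Q_{P,P'}/(|P||P'|)\big)^{1/2},$$
where $\mathcal Q_{P,P'}$ is the part of $\mathcal Q$ coming from pairs in $P\times P'$.

Let $n=\lceil d/2\rceil$. Apply this bound to the sets $\{1,\dots,2^iK\}$, ending with $\{1,\dots,n\}$. The resulting geometric series gives
$$|\bar v_K-\bar v_n|\le C\ell d^{-2/3}K^{-1/3}\mathcal Q^{1/2}.$$
In case (ii) we have directly $|\bar v_n|\le Cd^{-1}\mathcal Q^{1/2}$.

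In case (i), divide the indices into consecutive blocks $P_1,\dots,P_M$ of size $n$. The averages over $P_i$ and $P_{i+1}$ differ by at most
$$C\ell\,i^{-3/4}d^{-1}\mathcal Q_{P_i,P_{i+1}}^{1/2}.$$
Since $\sum i^{-3/2}<\infty$, these differences sum to at most $C\ell d^{-1}\mathcal Q^{1/2}$. The last term of $\mathcal Q$ shows that some block has average at most $CM^{-1/2}d^{-1}\mathcal Q^{1/2}$ in absolute value. As $M^{-1/2}=o(\ell)$, we again get $|\bar v_n|\le C\ell d^{-1}\mathcal Q^{1/2}$.

So the right side of Eq. (22) is at most $CK^{-2/3}b_N^2$. Chebyshev's inequality completes the proof. ∎

### 8.3 Proof of Theorem 3 and the Corollary

Define $a_N$ by
$$\mathbb E\arctan\frac{x_1-a_N}{b_N}=\mathbb E\arctan\Lambda_1.\tag{23}$$
By Lemma 9 with $K=1$, the variable $(x_1-a_N)/b_N$ is tight. By Eq. (21), every subsequential limit of $((x_j-a_N)/b_N)_j$ has the form $(\theta+\lambda_j)_j$, with $\theta$ possibly random.

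Lemma 8 gives $K^{-1}\sum_{j\le K}(\theta+\lambda_j-e_j)\to\theta$. Lemma 9 then shows that $\theta$ almost surely equals an independent copy of itself. Hence $\theta$ is constant.

Now apply this to $d=N-1$ and $u=x^2/4+\mathrm{const}$. Here $\rho_1$ is the semicircle law on $[-2,2]$, so $b_N\sim N^{-2/3}$, and $N^{2/3}(x_j+2)\Rightarrow\Lambda_j$ by [1]. Therefore the universal law of $(\lambda_j)$ is a deterministic translate of the law of $(\Lambda_j)$.

In general, every subsequential limit is thus a deterministic translate of $(\Lambda_j)$, and Eq. (23) forces the translation to vanish. Finally, $\hat x_1\to a$ and $b_N=o(\ell)$ give the stated asymptotics of $a_N$. This proves Theorem 3. ∎

For part (a) of the Corollary, suppose first that $d\to\infty$. Every subsequence has a further one covered by Theorem 3. So the infimum, over centerings and scalings, of the Lévy distance from $\Lambda_1$ tends to zero. If $d\not\to\infty$, then $d$ is constant along a subsequence. There $\log[NF(x_1)]$ is asymptotically an affine function of $x_1$, by Eq. (4). Theorem 2 and the convergence of types theorem exclude the limit $\Lambda_1$.

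For part (b), choose $N(d)\ge d^2$ so large that $(\hat x_j)_{j\le d}$ is within $1/d$ of $(Y_j^{(d)}-\log d)_{j\le d}$ in the Prokhorov metric. Then apply Theorem 3(i) along this sequence. ∎

## 9. Summary and Discussion

We have obtained the level density of the linear FRCG models for all limits of $d/N$. We have also obtained their edge statistics, for every confining polynomial when $d=o(N)$ and for polynomials with $u''>0$ at all ranges. Each fixed range has a universal edge law with an at least exponentially heavy outer tail. All diverging ranges share the Airy$_\beta$ process.

Our approach relates to earlier work as follows.

1) The density $e^{-u}$ for fixed $d$ was derived heuristically in [7,9], and its dependence on $d/N$ was studied in [10]. Theorem 1 proves convergence. Eq. (8) gives uniqueness even for non-convex potentials.

2) For $d=N-1$, Theorem 3 is known, with explicit centering [2–4]. We use only the Gaussian case [1], to identify the limit.

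3) Changes of variables for log-gases appear in [3]. Conditioning on outer levels and the use of convexity appear in [2], and local laws from loop equations in [17]. In Lemmas 6 and 7 no equilibrium density is known in advance, and the edge parameters remain random until Sec. 8.

4) Lemma 8 is close in spirit to the characterizations of Airy$_\beta$ by loop equations [18,19], and to the uniqueness theorem for the bulk Gibbs equations [20]. We do not use those results.

Some questions remain. We have not found $\sigma_*$, $a_*$ or $\rho_\gamma$ ($0<\gamma<1$) in closed form. On the Tracy–Widom scale, the centering $a_N$ is specified only through Eq. (23). We give no rate of convergence, and we do not treat the edge for non-convex potentials when $d$ is proportional to $N$.
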